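# DAR: A Cube-Root Law for Prior-Free Piecewise Stationary Bandits with Recurring Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Restart-based methods for piecewise stationary bandits multiply the stationary regret by $\sqrt N$, where $N$ is the number of segments. We present Detection Augmented Recall (DAR), a prior-free framework that keeps this guarantee, with no separation or minimum-change assumption, and improves it polynomially when regimes recur. For a $d$-dimensional linear bandit with polynomially many actions and a bounded number of distinct regimes, the regret falls from $\tilde{\mathcal O}(\sqrt{dNT})$ to $\tilde{\mathcal O}(\sqrt{dT}\,N^{1/3}+\sqrt{NT})$. Analogous bounds hold for kernelized bandits, and for contextual bandits with a known context law. We prove that the exponent $1/3$ is the best possible for methods that are order-optimal under stationarity, and that the optimal exponent is $1/4$ when $N$ is known.

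## 1 Introduction

Bandit algorithms used in recommendation, pricing and hardware control face conditions that change abruptly, and often change back. We consider the following model. In round $t$, an agent selects $\pi_t$ from a finite policy set $\Pi$. It then observes a context $C_t$, plays $\pi_t(C_t)$, and receives a reward $X_t\in[-1,1]$ with mean $f_t(\pi_t)$. The dynamic regret is
$$R_T=\mathbb E\sum_{t=1}^T\big(f_t^*-f_t(\pi_t)\big),\qquad f^*=\max_{\pi\in\Pi}f(\pi).$$
This covers contextual bandits (CBs). In linear, generalized linear and kernelized bandits (LBs, GLBs, KBs), policies are actions, and an infinite action set is replaced by a net of accuracy $1/T$.

A *regime* is a joint law of the context and the rewards; we denote it by its value function $f$. In a piecewise stationary (PS) environment, the horizon is divided in advance into $N=N_T+1$ segments, each governed by one regime, with independent draws across rounds. We write $m\le N$ for the number of *distinct* regimes. The regimes, the change-points, $m$ and $N$ are all unknown.

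Prior-free methods respond to a change by restarting. Randomized multi-scale replays give regret of order $\sqrt{NT}$ for multi-armed bandits (Auer et al., 2019), CBs (Chen et al., 2019), and LBs and KBs (Hong et al., 2023). They also underlie the MASTER reduction (Wei and Luo, 2021).

The closest work is the DAL framework of Gerogiannis et al. (2025). Its main theorem turns stationary regret $\tilde{\mathcal O}(C\sqrt T)$ into
$$\tilde{\mathcal O}\big(C\sqrt{NT}+\sqrt{|\mathcal C|N_{\mathrm e}NT}\big),$$
provided the changes are large enough and well separated. Here $|\mathcal C|$ counts contexts and $N_{\mathrm e}$ counts monitored actions. The extended version (Gerogiannis et al., 2026) sharpens the first term to $NR_{\mathcal B}(T/N)$, where $R_{\mathcal B}$ is the stationary regret bound. None of these guarantees improves when $m\ll N$.

Recurrence has been studied as long-term memory (Bousquet and Warmuth, 2002; Zheng et al., 2019), through latent models learned offline (Hong et al., 2020), and through a small set of optimal arms (Azizi et al., 2022). For known $m$ and $N$, running Exp4 (Auer et al., 2002) over policy sequences gives $\tilde{\mathcal O}(\sqrt{KT(m\log|\Pi|+N)})$ with $K$ actions. Every change still costs a full search, through the term $\sqrt{KNT}$.

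To go below this term, a learner must use segments that are too short to explore. It must therefore pool them, before it knows how to tell their regimes apart.

**Contributions.** DAR pools data from segments that agree on a few *probe* policies, and uses a second-moment test to find a new probe when the pool is mixed. It retains DAL's learning term without DAL's assumptions on the changes. For bounded $m$, it replaces $\sqrt N$ by $N^{1/3}$ in every dimension-dependent term (Theorem 3.5). A lower bound matches the whole trade-off between stationary and PS regret for LBs with polynomially many actions (Theorem 3.7). To our knowledge, both the improved rate and the lower bound are new.

Several ingredients are borrowed:

- The challengers combine multi-scale replays with DAL's square-root exploration schedule.
- Within-task second moments were used by Kong et al. (2020) for mixed regression, and by Kwon et al. (2022) for latent bandits with known, i.i.d. episodes.
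- Our trees follow the discrimination trees of automata learning (Kearns and Vazirani, 1994).
- We use randomized rounding as in Impagliazzo et al. (2022), and the determinant argument of Abbasi-Yadkori et al. (2011).

## 2 The DAR Framework

DAR has three components: an *incumbent* policy, *challengers* that try to replace it, and *scouts* that build a memory of good policies. The scouts need the following property.

**Property 2.1.** There is $K\ge1$ such that every nonempty $S\subseteq\Pi$ has a known distribution $p_S$ on $S$ and known statistics $(z(\pi))_{\pi\in S}$ of one round played from $p_S$. In every regime $f$, they satisfy
$$\mathbb Ez(\pi)^2\le K,\qquad |\mathbb Ez(\pi)-f(\pi)|\le\beta:=\sqrt{K/T}.$$

Let $L$ be the least power of two that is at least $C_0\log T$, for a large absolute constant $C_0$. Let $H$ be the least power of two that is at least $L+\log_2|\Pi|$. The notation $\tilde{\mathcal O}$ hides powers of $L$.

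DAR takes any stationary algorithm $\mathcal B$ whose expected regret over $n$ rounds is at most $R_{\mathcal B}(n)$, where $R_{\mathcal B}(n)/\sqrt n\ge1$ is nondecreasing. It also takes a budget
$$R_0\ge\max\{R_{\mathcal B}(T),\sqrt{KHT}\}.$$
Equality is the prior-free default.

**Lanes and Jobs** Each challenger or scout is a *lane*, and there are $P=\tilde{\mathcal O}(1)$ lanes. Rounds are grouped into *steps* of $2P+1$ rounds. The first round of a step is the *reference* round and plays the incumbent, which is initially arbitrary.

Each lane owns two further rounds, which a fair coin names *primary* and *secondary*. The lane draws their policies independently from a distribution chosen at the start of the step. Unless stated otherwise, it plays the incumbent.

A lane has an accuracy $\epsilon$ and divides the steps into consecutive *slots* of length $n$. Both $1/\epsilon$ and $n$ are powers of two, at most $T$. At the start of a slot, the lane may launch a *job*.

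A job's *lag* is its running sum of reference rewards minus primary rewards. The job is aborted once its lag exceeds $\epsilon n$. Every job spends its first quarter averaging the reference rewards. It then draws a *target* $v$ uniformly from the 16 smallest multiples of $\epsilon$ above that average.

**Challengers** For each $(\epsilon,n)$ with $64L^2\le\epsilon^2n\le L^3R_0^2/T$, there is one *base* challenger, and one *recall* challenger per scout of accuracy $\epsilon$. A challenger with $w$ hits so far launches with probability $\alpha=\min\{1,\sqrt{(1+w)n/T}\}$.

In the middle half of the slot, it runs a fresh learner on its primary rounds. A base challenger runs $\mathcal B$. A recall challenger runs Exp3 on the oldest $\epsilon^2n/(64L^2)$ probes that its scout's tree $v$ held at the start of the slot. It uses all the probes if there are fewer, and stops if there are none.

In the last quarter, it plays a *candidate* drawn uniformly from the learner's $n/2$ plays. A completed job has two possible effects:

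- It scores a *hit* if its primary rewards in the last quarter exceed the reference rewards by a total of $\epsilon n/2$.
- It requests *promotion* if the incumbent was constant over the last $u=L^2/\epsilon^2$ steps, and its primary rewards there exceed the reference rewards by a total of $\epsilon u$.

Among simultaneous requests, one with the largest $\epsilon$ is granted. Its candidate becomes the incumbent.

**Scouts** There is a scout for each $(\epsilon,n,k,b)$, where $k,b\le T$ are powers of two, $\epsilon^2n\ge L^8k^4$ and $b\ge L^2H$. It launches with probability $\rho=\min\{1,R_0/(\epsilon T)\}$. For *levels* $\delta\in\{1,\frac12,\dots,\epsilon\}$, put
$$\sigma_\delta=L^2\sqrt{\frac{k\delta}{\epsilon n}},\qquad\omega_\delta=2kL\sigma_\delta,\qquad\kappa=\frac{32K}{\epsilon^2n},\qquad\tau=\frac n2 .$$

The scout keeps one tree per target $v$, initially a single leaf. An internal node holds a probe and, for each level, a grid of mesh $\omega_\delta$. A leaf builds sets $S_1=\Pi\supseteq S_{1/2}\supseteq\cdots$ and value estimates $h_\delta:S_\delta\to[-1,1]$, called *templates*. Children are created as fresh leaves when first needed.

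> **Algorithm 1: A scout's job with target $v$**
>
> 1. *Route* (second quarter). Start at the root of tree $v$. At a node with probe $\pi$, go through $\delta=1,\frac12,\dots,\epsilon$. Play $\pi$ for $\epsilon n/(32kL\delta)$ steps, and round the mean primary reward to the nearest grid point $w$. As soon as $w<v-\delta$ or $\delta=\epsilon$, move to the child labelled $(\delta,w)$. Let $(\pi_j,\delta_j,w_j)_j$ describe the path to the leaf reached.
> 2. Draw a level $\delta$ uniformly. Stop if the leaf's $S_\delta$ is undefined or empty.
> 3. *Explore* (last $\tau$ steps). Play $\pi_j$ with probability $\epsilon/(16k\delta_j)$, draw from $p_{S_\delta}$ with probability $q=\epsilon/(16\delta)$, and otherwise play the incumbent.
> 4. *Accept* a completed job if, for every $j$, the importance-weighted mean primary reward of $\pi_j$ in line 3 is within $\omega_{\delta_j}$ of $w_j$. Otherwise discard it. Set $Z_t(\pi)=z(\pi)/q$ if the secondary round of step $t$ drew from $p_{S_\delta}$, and $Z_t(\pi)=0$ otherwise.
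> 5. *Estimate.* Divide the first $b$ jobs accepted at this leaf and level into $H$ consecutive equal groups. Let $h_\delta(\pi)$ be the median of the group means of $Z_t(\pi)$, clipped to $[-1,1]$. If some $h_\delta(\pi)\ge v+2\delta$, split on that $\pi$. Otherwise set $S_{\delta/2}=\{\pi\in S_\delta:h_\delta(\pi)\ge v-\delta\}$.
> 6. *Test.* Pass later accepted jobs to the detector of this leaf and level. If it raises an alarm for $\pi\in S_\delta$, split on $\pi$.

Splitting turns the leaf into an internal node with probe $\pi$, and gives its grids fresh, independent uniform shifts. Leaves at depth $k$ never split.

**Mixture Detector** If $\kappa\le L^{-2}$, divide a job's $\tau$ values $Z_t(\pi)$ into $L$ equal groups. The job *flags* $\pi$ if the median of the group means differs from $h_\delta(\pi)$ by more than $\delta/2$. The alarm is raised at $b$ flags.

If $\kappa>L^{-2}$, a single job may be too noisy for this. With $\theta=LH/b$, compute
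$$Y=\frac1{\tau^2\delta^2}\sum_{s\ne t}\big(Z_s(\pi)-h_\delta(\pi)\big)\big(Z_t(\pi)-h_\delta(\pi)\big).$$
Let $\zeta$ be $\theta Y$ clipped to $[-1,1]$. The alarm is raised when the sum of $\zeta$ over jobs reaches $\theta b/8$.

## 3 Theoretical Insights

All proofs are in the Appendix.

### 3.1 On Effective Detection and Recall

Property 2.1 follows from known experimental designs (Dudík et al., 2011; Camilleri et al., 2021). For a feature map $\phi$, let $\Sigma_p=\mathbb E_p[\phi\otimes\phi]$. As in Hong et al. (2023), let $\gamma_T=\max_p\log\det(I+T\Sigma_p)$.

**Proposition 3.1.** *Property 2.1 holds with $K=d$ in LBs, with $K=\max\{1,\gamma_T\}$ in KBs of RKHS norm at most one, and with $K=|\mathcal A|$ in CBs with action set $\mathcal A$ and a fixed, known context law.*

From now on $t$ indexes steps, except in the lower bound. A step is *torn* if its rounds meet more than one segment. Let $\Delta_t$ be the incumbent's suboptimality in the reference round, and let $G=\sum_t\Delta_t$.

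Cut the untorn steps of each segment after the first promotion among them. An *$\epsilon$-stretch* is a maximal run of steps, within one of the resulting pieces, on which $8\epsilon<\Delta_t\le16\epsilon$.

For a regime $f$, let $v_f$ be the multiple of $\epsilon$ in $(f^*-4\epsilon,f^*-3\epsilon]$. A probe of tree $v_f$ *stores* $f$ if $f(\pi)\ge v_f+\epsilon$.

**Definition 3.2.** Put $J=4\rho T/n$. Let $\lambda=1/L$ if $\kappa\le L^{-2}$, and $\lambda=b/(LJ)$ otherwise. A scout is *tuned* if:

- (T1) $k\ge mL$ and $\max\{L^2H,L\rho N\}\le b\le J$;
- (T2) $\lambda\epsilon^2n\ge L^8k^4$;
- (T3) either $\kappa\le L^{-2}$ or $b^2\ge L^4HJ\kappa^2$.

DAR never needs to know which scouts are tuned.

**Proposition 3.3.** *Fix a tuned scout and a regime $f$.*

*(a) In expectation, $\tilde{\mathcal O}(kb/\rho)$ of its slots lie in $\epsilon$-stretches of $f$ and begin before $f$ is stored.*

*(b) In expectation, tree $v_f$ acquires $\mathcal O(mk)$ probes.*

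Call a challenger's slot *promising* if it lies in an $\epsilon$-stretch of some regime $f$ and one of the following holds:

- The lane is a base challenger with $R_{\mathcal B}(n)\le\epsilon n/8$.
- The lane is a recall challenger, and a probe that it would use with target $v_f$ stores $f$.

**Proposition 3.4.** *Fix a challenger.*

*(a) The expected total lag of its jobs is at most $\tilde{\mathcal O}(R_0+N+\mathbb EG)$.*

*(b) Let $s$ be a stopping time, $F$ an event determined at $s$, and $Q$ the number of promising slots after $s$. Then*
$$\mathbb E[\mathbb 1_FQ]=\mathcal O\big(\mathbb P(F)(N+\sqrt{NT/n})+T^{-2}\big).$$

### 3.2 On Regret in Piecewise Stationary Environments

**Theorem 3.5.** *Under Property 2.1, in every PS environment with $N$ segments and $m$ distinct regimes, DAR satisfies*
$$R_T=\tilde{\mathcal O}\left(R_0+\min\left\{NR_{\mathcal B}\Big(\Big\lceil\frac TN\Big\rceil\Big),\;\; m^6R_0+m^2\Big(\frac{K^2HNT^2}{R_0}\Big)^{1/3}+m^4\sqrt{NT}\right\}\right).$$
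*Without Property 2.1, DAR with base challengers only and $R_0=R_{\mathcal B}(T)$ satisfies $R_T=\tilde{\mathcal O}(R_0+NR_{\mathcal B}(\lceil T/N\rceil))$.*

The first entry of the minimum is the familiar restart rate, and it also applies to GLBs and self-concordant bandits. The second entry is the improvement. Substituting for $R_0$ gives the following.

**Corollary 3.6.** *If $R_{\mathcal B}(n)=\tilde{\mathcal O}(\sqrt{KHn})$, the prior-free default gives*
$$R_T=\tilde{\mathcal O}\Big(\min\Big\{\sqrt{KHNT},\;\; m^6\sqrt{KHT}\,(1+N/H)^{1/3}+m^4\sqrt{NT}\Big\}\Big).$$
*If $N$ is known, multiplying the default budget by $(1+N/H)^{1/4}$ replaces the exponent $1/3$ by $1/4$.*

**State-of-the-art Regret.** Suitable inputs are phased elimination for LBs (Lattimore and Szepesvári, 2020), OPKB for KBs (Hong et al., 2023), and Exp4 for CBs. The table gives the resulting rates for bounded $m$, up to logarithms.

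| Setting | Restart rate (DAL) | DAR |
|---|---|---|
| LBs, polynomially many actions | $\sqrt{dNT}$ | $\sqrt{dT}N^{1/3}+\sqrt{NT}$ |
| LBs, arbitrary actions | $d\sqrt{NT}$ | $(d+d^{2/3}N^{1/3})\sqrt T+\sqrt{NT}$ |
| KBs, fixed input dimension | $\sqrt{\gamma_TNT}$ | $\sqrt{\gamma_TT}N^{1/3}+\sqrt{NT}$ |
| CBs, $K$ actions, known context law | $\sqrt{KHNT}$ | $\sqrt{KT}(H^{1/2}+H^{1/6}N^{1/3})+\sqrt{NT}$ |

Once $N\ge K^3H$, the regret for bounded $m$ is $\tilde{\mathcal O}(\sqrt{NT})$, the rate of a two-armed problem.

### 3.3 On the Price of Being Prior-Free

**Theorem 3.7.** *There are absolute constants $c,d_0>0$ such that, for every $d\ge d_0$, some set of $d^2+1$ unit vectors in $\mathbb R^d$ has the following property. Let $N\le T$. Suppose an algorithm has regret at most $R_0$ in every stationary LB on this action set with parameter norm at most one and $\pm1$ rewards. Then, in some PS-LB with at most two such regimes and at most $N$ segments,*
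$$R_T\ge c\min\Big\{T,\Big(\frac{d^2NT^2}{R_0\log^2d}\Big)^{1/3}\Big\}+c\sqrt{NT}.$$

Consider LBs with polynomially many actions and bounded $m\ge2$, with all rates capped at $T$. An algorithm with stationary regret $\tilde{\mathcal O}(\sqrt{dT})$ must incur $\tilde\Omega(\sqrt{dT}N^{1/3}+\sqrt{NT})$, which DAR attains.

Taking $R_0$ to be an algorithm's worst-case regret over the whole PS class shows that the minimax rate for known $N$ is $\tilde\Theta(\sqrt{dT}N^{1/4}+\sqrt{NT})$. Knowing $N$ therefore has polynomial value when regimes recur.

## 4 Summary and Outlook

DAR keeps the restart guarantee in every PS environment, and lowers the exponent of $N$ in its dimension-dependent terms from $1/2$ to $1/3$ when few regimes recur.

The result is theoretical. Its logarithmic factors are large, the powers of $m$ are not optimized, and we report no experiments. The lower bound does not settle the dependence on $\log|\Pi|$ or the rate for a particular nonlinear kernel. Extending the improved bound to nonlinear links and unknown context laws remains open.

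## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Auer, Gajane, Ortner (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.
- Azizi et al. (2022). Non-stationary bandits and meta-learning with a small set of optimal arms. Preprint.
- Bousquet, Warmuth (2002). Tracking a small set of experts by mixing past posteriors. *JMLR*.
- Camilleri, Jamieson, Katz-Samuels (2021). High-dimensional experimental design and kernel bandits. *ICML*.
- Chen, Lee, Luo, Wei (2019). A new algorithm for non-stationary contextual bandits. *COLT*.
- Dudík et al. (2011). Efficient optimal learning for contextual bandits. *UAI*.
- Garivier, Moulines (2011). On upper-confidence bound policies for switching bandit problems. *ALT*.
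- Gerogiannis, Huang, Bose, Veeravalli (2025). DAL: A practical prior-free black-box framework for piecewise stationary bandits. arXiv:2501.19401.
- Gerogiannis, Huang, Bose, Veeravalli (2026). Detection augmented learning in non-stationary bandit environments. arXiv:2610.25782.
- J. Hong et al. (2020). Non-stationary latent bandits. Preprint.
- K. Hong, Li, Tewari (2023). An optimization-based algorithm for non-stationary kernel bandits without prior knowledge. *AISTATS*.
- Impagliazzo, Lei, Pitassi, Sorrell (2022). Reproducibility in learning. *STOC*.
- Kearns, Vazirani (1994). *An Introduction to Computational Learning Theory*.
- Kong, Somani, Song, Kakade, Oh (2020). Meta-learning for mixed linear regression. *ICML*.
- Kwon, Efroni, Caramanis, Mannor (2022). Tractable optimality in episodic latent MABs. *NeurIPS*.
- Lattimore, Szepesvári (2020). *Bandit Algorithms*.
- Wei, Luo (2021). Non-stationary reinforcement learning without prior knowledge. *COLT*.
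- Zheng, Luo, Diakonikolas, Wang (2019). Equipping experts/bandits with long-term memory. *NeurIPS*.

## A Theoretical Results

### A.1 Proof of Proposition 3.1

In LBs, work in the span of $S$. The Kiefer–Wolfowitz theorem gives $p$ with $\|\pi\|^2_{\Sigma_p^{-1}}\le d$ on $S$. If action $A\sim p$ yields reward $X$, then $z(\pi)=\pi^\top\Sigma_p^{-1}AX$ is unbiased with second moment at most $d$.

In KBs, let $p$ maximize $\log\det(I+T\Sigma_p)$ on $S$, and put $M=\Sigma_p+I/T$. First-order optimality gives
$$\|\phi(\pi)\|_{M^{-1}}^2\le\operatorname{tr}(M^{-1}\Sigma_p)\le\gamma_T.$$
Thus $z(\pi)=\langle\phi(\pi),M^{-1}\phi(A)\rangle X$ has second moment at most $\gamma_T$. Its bias is $|\langle\phi(\pi),M^{-1}f\rangle|/T\le\sqrt{\gamma_T/T}$.

In CBs, let $S(c)=\{\pi(c):\pi\in S\}$, and let $p(a|c)$ be the probability that $\pi\sim p$ plays $a$ at $c$. Choose $p$ to maximize $\mathbb E\sum_{a\in S(C)}\log p(a|C)$. First-order optimality gives $\mathbb E[1/p(\pi(C)|C)]\le|\mathcal A|$ on $S$. Take $z(\pi)=X\mathbb 1\{A=\pi(C)\}/p(A|C)$. ∎

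### A.2 Preliminaries

**The good event.** We use concentration statements (G1)–(G5), introduced where needed. After any union bound over $\Pi$, each instance fails with probability $e^{-\Omega(L)}$, and there are polynomially many instances. For large $C_0$, all hold with probability at least $1-T^{-4}$.

Pathwise claims below are made on this event. The counts and weighted counts that we average are at most $T^2$, so its complement contributes at most $T^{-2}$ to each expectation. The first statement is Azuma's inequality.

**(G1)** On every window of $u$ steps, the sum of reference rewards is within $L\sqrt u/2$ of the sum of their conditional means. The same holds for each lane's reference-minus-primary rewards.

**Non-interference.** A job affects the incumbent, the trees and the other lanes only when its slot ends. Given the past, its launch coin and its own draws are therefore independent of the incumbent and reference rewards during the slot.

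**Stretches.** By (G1), a promotion of accuracy $\epsilon$ whose window lies in one segment raises the incumbent's value by at least $\epsilon/2$. A promotion's window always follows the preceding promotion. So every promotion after the first one in a segment raises the value, and $\Delta_t$ is nonincreasing on each piece. Hence there are at most $2N$ stretches for each $\epsilon$.

In an $\epsilon$-stretch of $f$, the incumbent's value lies in $[v_f-13\epsilon,v_f-4\epsilon)$. By (G1), a job whose slot lies in such a stretch has $v_f$ among its 16 possible targets.

### A.3 Proof of Proposition 3.3

Put $\eta_\delta=\delta\sqrt{\lambda/L}$. Since $\lambda\le1/L$, we have $\eta_\delta\le\delta/L$. Moreover,
$$\sqrt k\,\omega_\delta\le\eta_\delta,\qquad\delta\sqrt{\kappa H/b}\le\eta_\delta,\qquad\beta\le\eta_\delta.\tag{1}$$
The first inequality follows from (T2). For the others, note that $\beta^2/\epsilon^2=\kappa n/(32T)\le\kappa/J$. If $\kappa\le L^{-2}$, both are immediate. Otherwise (T3) gives $\kappa H/b\le L^2\kappa^2H/b\le\lambda/L$. It also gives $\kappa\le b/L^2$, so $\kappa/J\le\lambda/L$.

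**Cells.** Call a slot *pure* if it lies in one segment. For a job that completes line 3, let $\bar f$ be the average regime of its secondary rounds there.

**(G2)** The scout launches at most $J$ jobs, and fewer than $b/2$ of them are in impure slots.

This is Chernoff's bound: the two means are at most $J/4$ and $b/L$.

**(G3)** Every level-$\delta$ routing average in a pure slot is within $\sigma_\delta$ of the probe's value. Every estimate in line 4 is within $\sigma_{\delta_j}$ of $\bar f(\pi_j)$.

These follow from Hoeffding's and Bernstein's inequalities. For the second, the fair coin makes each importance-weighted primary reward, minus the value of $\pi_j$ in the secondary round, mean zero. Its magnitude and variance are $\mathcal O(k\delta_j/\epsilon)$.

The *cell* of a node with path $(\pi_j,\delta_j,w_j)_j$ is
$$\mathcal K=\{g\in\operatorname{conv}(\text{regimes}):|g(\pi_j)-w_j|\le2\omega_{\delta_j}\text{ for all }j\}.$$
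By (G3), every job accepted at the node has $\bar f\in\mathcal K$. Let $I(\pi)$ be the interval $\{g(\pi):g\in\mathcal K\}$, and $W(\pi)$ its length.

Acceptance does not use the job's secondary draws or rewards. Conditionally on everything else up to the end of the slot, the $Z_t(\pi)$ are therefore independent. Their biases are at most $\beta$, and their variances are at most $V=K/q$. Note that $V/(\tau\delta^2)\le\kappa$.

**Templates.** Each group mean in line 5 has a martingale error of variance at most $\kappa\delta^2H/b\le\eta_\delta^2$. Given the earlier groups, this error exceeds $4\eta_\delta$ with probability at most $1/16$. Half of the groups do so with probability at most $2^H16^{-H/2}=2^{-H}$. Adding the bias gives:

**(G4)** Every template satisfies $\operatorname{dist}(h_\delta(\pi),I(\pi))\le5\eta_\delta$.

**The detector.** We next show:

**(G5)** At every leaf and level $\delta$:

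- (i) An alarm for $\pi$ implies $W(\pi)>100\eta_\delta$.
- (ii) If $|h_\delta(\pi)-f(\pi)|>\delta$ for some $\pi\in S_\delta$, an alarm occurs by the time the detector receives $2b$ pure jobs of regime $f$.

Fix $\pi$. For an accepted job, put $e_t=\mathbb EZ_t(\pi)-h_\delta(\pi)$, let $\bar e$ be their average, and set $a=(\bar e/\delta)^2$. If $W(\pi)\le100\eta_\delta$, then every accepted job has $|\bar e|\le106\eta_\delta$, so $a\le\lambda$. In (ii), every pure job of $f$ has $|\bar e|>3\delta/4$, so $a\ge1/2$.

*Case $\kappa\le L^{-2}$.* In a pure job, a group mean has error above $\delta/4$ with probability at most $16\kappa L\le1/16$. The median therefore does so with probability at most $2^{-L}$. This happens in $b/2$ jobs with probability at most $(T2^{-L})^{b/2}\le2^{-H}$.

Outside that event, a policy with $W(\pi)\le100\eta_\delta$ gets fewer than $b/2$ flags from pure jobs. By (G2), it gets fewer than $b/2$ from the others. This proves (i). In (ii), at least $b$ of the $2b$ jobs flag $\pi$.

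*Case $\kappa>L^{-2}$.* Write $\xi_t=Z_t(\pi)-\mathbb EZ_t(\pi)$. Then
$$\tau^2\delta^2Y=\tau^2\bar e^2-\sum_te_t^2+2\sum_t\xi_t(\tau\bar e-e_t)+\sum_{s\ne t}\xi_s\xi_t.$$
The two random sums are uncorrelated, and $|e_t|\le3$. Together with (T2), this gives
$$a-\lambda\le\mathbb EY\le a,\qquad\operatorname{Var}Y\le8\kappa a+3\kappa^2.$$
By (T1) and (T3), $\theta\le1/L$ and $\theta\kappa^2\le\lambda$. Hence also $\theta\kappa\le1/L$.

Using $e^{\pm\zeta}\le1\pm\theta Y+\theta^2Y^2$, we obtain
$$\mathbb Ee^{\zeta}\le e^{5\theta\lambda}\quad\text{if }a\le\lambda,\tag{2}$$
and, if $\theta a\le1/4$,
$$\mathbb Ee^{-\zeta}\le\exp\big(5\theta\lambda-\tfrac\theta2\min\{a,1\}\big).\tag{3}$$
If $\theta a>1/4$, Chebyshev's inequality gives $\mathbb P(\theta Y<1/8)=\mathcal O(1/L)$. Then $\mathbb Ee^{-\zeta}\le e^{-1/8}+\mathcal O(1/L)$, so (3) holds here too.

Apply Ville's inequality to the supermartingales defined by (2) and (3), stopping the first before any job with $a>\lambda$. Except with probability $2e^{-H}$, neither ever exceeds $e^H$. Now use $\lambda J=b/L$ and $H=\theta b/L$.

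If $W(\pi)\le100\eta_\delta$, the sum of scores stays below $6\theta b/L<\theta b/8$. In (ii), after $b$ pure jobs of $f$, the sum is at least $\theta b/4-6\theta b/L\ge\theta b/8$. This proves (G5).

**Few nodes are reachable.** Call a node *$f$-reachable* if routing can arrive there using averages within $\sigma_\delta$ of the probes' values under $f$. Its cell contains $f$.

When a node splits on $\pi$, the value $f(\pi)$ lies within $\sigma_\delta$ of a level-$\delta$ rounding boundary with probability $1/(kL)$. The number of labels available to $f$ is at most one plus the number of such levels. Its conditional mean is thus at most $1+1/k$.

The depth is at most $k$, so a tree has at most $e(k+1)$ $f$-reachable nodes in expectation.

A leaf splits only after accepting at least $b$ jobs. By (G2), one of these is pure. So every internal node is reachable by one of the $m$ regimes, which proves (b).

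**Paths are short.** Work in tree $v=v_f$ before $f$ is stored. Suppose an $f$-reachable leaf splits on $\pi$ at level $\delta$. Then $W(\pi)>100\eta_\delta$. For line 6, this is (G5). For line 5, it follows from (G4), since $h_\delta(\pi)\ge v+2\delta$ and $f(\pi)<v+\epsilon$.

Let $(\delta',w)$ label an $f$-reachable child. If $\delta'\le8\delta$, then $W(\pi)\ge12\eta_{\delta'}$.

If $\delta'>8\delta$, routing stopped because $w<v-\delta'$, so $f(\pi)<v-\delta'+\omega_{\delta'}$. On the other hand, $\pi\in S_\delta$ implies $h_{2\delta}(\pi)\ge v-2\delta$. By (G4), $W(\pi)\ge\delta'-2\delta-6\eta_{\delta'}\ge12\eta_{\delta'}$.

In both cases, (1) gives
$$W(\pi)\ge12\sqrt k\,\omega_{\delta'}.\tag{4}$$

Let $u_\pi\in[-1,1]^m$ list the values of $\pi$ under the $m$ regimes. Associate with a node the matrix
$$M=I+\sum_j\omega_{\delta_j}^{-2}u_{\pi_j}u_{\pi_j}^\top.$$
If $x,x'$ are mixture weights of two points of its cell, then $\|x-x'\|_M^2\le2+16k$. Hence $W(\pi)\le\sqrt{18k}\,\|u_\pi\|_{M^{-1}}$.

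By (4), $\|u_\pi\|_{M^{-1}}\ge\omega_{\delta'}$, so $\det M$ at least doubles on passing to the child. But $\omega_\delta^{-2}\le T/k$ gives $\det M\le(\operatorname{tr}M/m)^m\le(1+T)^m<2^k$. Thus, until $f$ is stored, every $f$-reachable leaf has depth less than $k$ and can split.

**Leaves split quickly.** At such a leaf, call $h_\delta$ *correct* if it exists and is within $\delta$ of $f$ on $S_\delta$. If all coarser templates are correct, then $S_\delta$ contains an optimal policy for $f$, and $f\ge v-4\delta$ on $S_\delta$.

Not all templates are correct. Otherwise an optimal policy would have $h_\epsilon\ge v+2\epsilon$, and the leaf would have split. Call the coarsest level without a correct template *critical*.

Call a job *useful* if its slot is one of those counted in (a), its target is $v_f$, and it selects the critical level. In a useful job, the incumbent's value is below $v$, and every probe played at level $\delta'$ has value at least $v-3\delta'$. By (G1), its lag never exceeds
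$$\frac{3\epsilon n}{32}+\frac{7\epsilon}{16}\cdot\frac n2+\frac{L\sqrt n}2<\epsilon n.$$
It passes line 4, because $\omega_{\delta_j}/2+2\sigma_{\delta_j}\le\omega_{\delta_j}$. So every useful job is accepted.

At one leaf, at most $Lb$ useful jobs go into templates. By (G5), at most $2b$ more arrive before it splits. The expected number of useful jobs is therefore $\mathcal O(Lkb)$.

By non-interference, each slot counted in (a) holds a useful job with conditional probability at least $\rho/(16L)$. This proves (a). ∎

### A.4 Proof of Proposition 3.4

(a) Call a slot *costly* if $\sum_t(\Delta_t+2\cdot\mathbb 1\{t\text{ torn}\})\ge\epsilon n/4$ over its steps. There are at most $4(G+2N)/(\epsilon n)$ costly slots. By (G1), hits occur only in these slots.

Let $w$ be the final number of hits. Then $\sum_{\text{hits}}1/\alpha\ge\sqrt{wT/n}$. By non-interference, the expectation of this sum is at most the expected number of costly slots, up to the failure event. The expected number of launches is therefore at most
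$$\mathbb E\sqrt{(1+w)T/n}=\mathcal O\Big(\sqrt{T/n}+\frac{\mathbb EG+N}{\epsilon n}\Big).$$
Each job has lag at most $\epsilon n+2$, and $\epsilon\sqrt{nT}\le L^{3/2}R_0$. This proves (a).

(b) Over at most $n$ rounds, Exp3 on $r\le T$ arms with rewards in $[-1,1]$ has expected regret $\mathcal O(\sqrt{nr\log r})\le L\sqrt{nr}$ (Auer et al., 2002).

Consider a promising slot with target $v_f$. The learner's best policy is within $3\epsilon$ of $f^*$. If the learner runs to completion, its expected regret against that policy is at most $\epsilon n/8$. By Markov's inequality, with probability at least $1/2$, this regret is at most $\epsilon n/2$ and the candidate is within $4\epsilon$ of $f^*$.

Call such a job *successful*. By non-interference, a promising slot holds a successful job with conditional probability at least $\alpha/32$.

By (G1), a successful job is not aborted. Its candidate beats the incumbent by at least $4\epsilon$ throughout the slot, so it scores a hit.

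It also requests promotion, unless the incumbent changed inside its last $u=L^2/\epsilon^2$ steps. Lanes of accuracy at most $\epsilon$ end their slots at multiples of $u$, so such a change comes from a coarser lane. Either way, a promotion during or at the end of the slot raises the value by at least $\epsilon/2$.

There are thus at most 17 successful jobs per stretch, and $34N$ overall. The $i$-th has $1/\alpha\le1+\sqrt{T/(ni)}$. Hence
$$\sum_{\text{successful jobs}}1/\alpha=\mathcal O\big(N+\sqrt{NT/n}\big).$$
Multiply by $\mathbb 1_F$, restrict to slots after $s$, and take expectations. ∎

### A.5 Proof of Theorem 3.5

**Reduction to the incumbent.** In an untorn step, the conditional regret of either round of a lane is $\Delta_t$ plus the conditional mean of its lag increment. Torn steps and leftover rounds cost $\tilde{\mathcal O}(N)$.

Each scout has expected total lag at most $\rho(T/n)(\epsilon n+2)\le2R_0$. With Proposition 3.4(a),
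$$R_T=\tilde{\mathcal O}(R_0+N+\mathbb EG).$$
Gaps of at most $16/T$ contribute at most 16 to $G$. Since $N\le\sqrt{NT}$, it suffices to bound the expected contribution $G_\epsilon$ of the $\epsilon$-stretches, for each $\epsilon$.

We use one observation twice. Suppose that, after a stopping time, all of a challenger's slots inside some family of $\epsilon$-stretches are promising. At most $4Nn$ of the remaining steps of these stretches lie outside full slots. By Proposition 3.4(b), their expected contribution to $G$ is
$$\mathcal O\big(\epsilon\min\{T,\;nN+\sqrt{nNT}\}\big)=\mathcal O\big(\epsilon\sqrt{nNT}\big).\tag{5}$$

**The restart bound.** Let $n_*=\lceil T/N\rceil$ and $c_*=R_{\mathcal B}(n_*)/\sqrt{n_*}\le R_0/\sqrt T$. Let $n$ be the least power of two with $\epsilon^2n\ge64L^2c_*^2$.

If $n\le n_*$, the base challenger $(\epsilon,n)$ exists and has $R_{\mathcal B}(n)\le\epsilon n/8$, so (5) applies. If $n>n_*$, use $G_\epsilon\le16\epsilon T$. In both cases,
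$$G_\epsilon=\tilde{\mathcal O}(c_*\sqrt{NT})=\tilde{\mathcal O}\big(NR_{\mathcal B}(n_*)\big).$$
This argument does not use the scouts.

**Choice of a tuned scout.** Let $k$ be the least power of two with $k\ge mL$, and put
$$U=L^{12}\Big[k^4R_0+(K^2HNT^2/R_0)^{1/3}+k^2\sqrt{NT}\Big].$$
If $\epsilon T\le U$, then $G_\epsilon\le16U$. Assume instead that $\epsilon T>U$, so $\rho=R_0/(\epsilon T)$. Set
$$x_0=L^9k^4K,\qquad x_1=\frac{U\epsilon}{LN}\ge L^{23}k^4.$$
Let $n$ be the largest power of two with $x:=\epsilon^2n\le\min\{2x_0,x_1\}$. Let $b$ be the least power of two that is at least
$$b_0:=\frac{\rho U}{\epsilon n}=\frac{UR_0}{Tx}.$$

From $x\le2x_0$ and $R_0^2\ge KHT$, we get $b_0\ge L^2H$. From $x\le x_1$, we get $b_0\ge L\rho N$. Also $b\le2\rho T/n\le J$. In particular $n,k,b\le T$, the scout $(\epsilon,n,k,b)$ exists, and (T1) holds.

If $x_1\ge2x_0$, then $x>x_0$. So $\kappa\le L^{-2}$, and (T2) and (T3) hold.

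Otherwise $x>x_1/2$. Using $b/J\ge U/(4\epsilon T)$ and $\lambda\ge b/(LJ)$, we find
$$\lambda x\ge\frac{U^2}{8L^2NT}\ge L^8k^4,\qquad\frac{b^2}{J\kappa^2}\ge\frac{U^3R_0}{2^{13}LNT^2K^2}\ge L^4H.$$
The scout is tuned in both cases.

**Before a regime is stored.** By Proposition 3.3(a), the $\epsilon$-stretches of $f$ contribute, in expectation,
$$\tilde{\mathcal O}\big(\epsilon n(kb/\rho+N)\big)=\tilde{\mathcal O}(kU).$$

**After it is stored.** Suppose the storing probe is the $r$-th probe of tree $v_f$. Let $n'$ be the least power of two with $\epsilon^2n'\ge64L^2\min\{r,R_0^2/T\}$. Use the scout's recall challenger $(\epsilon,n')$ if $r\le R_0^2/T$, and the base challenger $(\epsilon,n')$ otherwise.

All later slots of this lane inside $\epsilon$-stretches of $f$ are promising. The choice of lane is determined at the storage time, so (5) applies on each event of that choice and gives $\tilde{\mathcal O}(\sqrt{rNT})$. If $n'>T$, the trivial bound $16\epsilon T$ gives the same.

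By Proposition 3.3(b) and Jensen's inequality, the expected contribution is $\tilde{\mathcal O}(\sqrt{mkNT})=\tilde{\mathcal O}(U)$.

Summing over the $m$ regimes gives $G_\epsilon=\tilde{\mathcal O}(m^2U)$, which is the second entry of the minimum. ∎

### A.6 Proof of Theorem 3.7

As in Garivier and Moulines (2011), small stationary regret limits exploration. We combine this with a perturbation whose sign is random in each block.

Let $D=(d-1)/(10\log d)$, and choose $d_0$ so that $D\ge4$. By Hoeffding's inequality and a union bound for random sign vectors, there are unit vectors $a_1,\dots,a_{d^2}$ orthogonal to $a_0=e_d$ with $\langle a_i,a_j\rangle^2\le1/D$ for $i\ne j$. The actions are $a_0,\dots,a_{d^2}$.

Divide the rounds into $N$ blocks of length at most $\ell=\lceil T/N\rceil$, and fix $\epsilon\le1/4$. Under $\mathbb P_0$, the parameter is always $\epsilon a_0$. Under $\mathbb P_j$, it is $\epsilon a_0\pm2\epsilon a_j$, with an independent fair sign in each block.

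Let $A_t$ be the action in round $t$, and put $g_t=2\epsilon\langle a_j,A_t\rangle$ and $y_t=\operatorname{artanh}g_t$. With sums and products taken over one block, set $M=\sum_ty_tX_t$. That block's factor in $d\mathbb P_j/d\mathbb P_0$ is
$$\tfrac12\prod_t(1+g_tX_t)+\tfrac12\prod_t(1-g_tX_t)=\frac{\cosh M}{\prod_t\cosh y_t}.$$

Under $\mathbb P_0$, $M$ is a sum of martingale differences with quadratic variation $\sum_ty_t^2$. Apply $x^2/2-x^4/12\le\log\cosh x\le x^2/2$. The quadratic terms cancel in expectation, so the block contributes at most $\mathbb E_0M^4/12$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$. By Burkholder's inequality, this is $\mathcal O(\mathbb E_0(\sum_tg_t^2)^2)$.

Let $n_j$ count the plays of $a_j$ in the block, and let $n=\sum_{j\ge1}n_j\le\ell$. Then $\sum_tg_t^2\le4\epsilon^2(n_j+n/D)$. The average over $j$ of its square is at most $64\epsilon^4\ell n/D^2$.

Under $\mathbb P_0$, each play other than $a_0$ costs $\epsilon$, so the expected total of $n$ over blocks is at most $R_0/\epsilon$. Therefore
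$$\frac1{d^2}\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\mathcal O\big(\epsilon^3\ell R_0/D^2\big).$$
Choose $\epsilon=\min\{1/4,\;c'(D^2/(\ell R_0))^{1/3}\}$, with $c'$ small enough that this average is at most $1/32$.

By Pinsker's inequality, for some $j$ the expected number of plays of $a_j$ under $\mathbb P_j$ is at most $T/d^2+T/8\le T/4$. Positive-sign blocks contain $T/2$ rounds in expectation. In those rounds, every action other than $a_j$ loses at least $\epsilon$. Hence some fixed sequence of signs gives regret at least $\epsilon T/4$, which yields the first term.

For the second term, use the regimes $\pm\epsilon a_0$ with $\epsilon=1/(8\sqrt\ell)$, again with independent signs. Given the past, the two laws of a block have divergence at most $4\epsilon^2\ell=1/16$. By Pinsker's inequality, each round loses $\epsilon$ with probability at least $3/8$. The regret is thus $\Omega(\sqrt{NT})$.

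Taking the worse of the two environments completes the proof. ∎
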